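# Sinkhorn Treatment Effects: An Elementary Proof of the Null Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn treatment effect of Agarwal and Luedtke (2026) compares two counterfactual distributions through entropic optimal transport. Their main theorem gives the limit law of a second-order one-step estimator when the two distributions coincide. We give a short proof of it. The proof rests on one deterministic estimate, a linearization of the centered entropic potentials whose quadratic error bound is uniform in the base measure. We derive this estimate directly from the Schrödinger system and apply it at the estimated distribution. This removes the need for Hadamard derivatives, implicit function theorems, the functional delta method, and perturbation bounds for the Sinkhorn operator. The same estimate gives second-order pathwise differentiability under the null and a sufficient condition for the theorem's remainder hypothesis.

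## 1. Introduction

A treatment can change the distribution of an outcome while leaving its mean intact. Detecting such a change requires comparing the counterfactual distributions $P_1$ and $P_0$, using only confounded observations $(X,A,Y)\sim P$. Agarwal and Luedtke (2026), hereafter AL, make this comparison with the Sinkhorn divergence (Feydy et al., 2019) and call the resulting parameter the *Sinkhorn treatment effect* (STE). Its first-order influence function vanishes when $P_1=P_0$. Following Robins et al. (2008) and Luedtke et al. (2019), AL therefore add a second-order correction. Their main result (AL, Thm. 4.1) is that $n$ times the corrected estimator converges under the null to a weighted sum of centered chi-squared variables.

The hard part is a drift term, in which the first- and second-order corrections must nearly cancel. The only proof we know is that of AL, who expand the entropic potentials around the true distribution. They use the first Hadamard derivative of the potentials (Kokot and Luedtke, 2025), second-order Hadamard differentiability (Goldfeld et al., 2024), and the functional delta method. The estimator, however, contains the Sinkhorn operator of the *estimated* distribution. They therefore also prove a stability bound for this operator, using multiplier estimates in a Gaussian reproducing kernel Hilbert space (AL, Appx. C and Lems. E.4–E.5).

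We expand around the estimated distribution. The cancellation is then exact, and no two operators need to be compared. This calls for an error bound that is uniform in the base measure, which we obtain from a contraction inequality and an algebraic identity.

Several ingredients are borrowed. Contraction of the Sinkhorn map in oscillation is the Hilbert-metric argument of Franklin and Lorenz (1989), used for stability in the marginals by Luise et al. (2019) and Deligiannidis et al. (2024). Carlier et al. (2022) prove Lipschitz stability in negative Sobolev norms. González-Sanz et al. (2022) derive the linearized Schrödinger system for empirical measures, with an $o_p(n^{-1/2})$ error, in the norms we use. Lavenant et al. (2024) invert it by contraction and compute the Hessian of the divergence. Both they and Kokot and Luedtke (2025) work with exponentiated potentials, as we do. Lavenant et al. (2026) study local expansions of the divergence for continuous costs. Our decomposition of the estimator is that of AL.

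**Our Contributions.**

1. We prove a uniform expansion of the centered potentials by elementary means (Prop. 3.1).
2. We deduce the null distribution (Thm. 4.1) under a weaker rate assumption than AL's. The complete proof is Appxs. A.1, A.2 and C.1.
3. From the same expansion, we recover AL's second-order differentiability theorem (Thm. 3.3) and bound the von Mises remainder (Prop. 4.2).
4. We show by example that the rate assumption cannot be dropped, and that a propensity ratio in AL's statement must be read as it is used in their proof (Appx. C.3).

## 2. Background

**Notation.** Let $\mathcal Y\subset\mathbb R^d$ be a closed ball, and fix $\varepsilon>0$ and an integer $s>d/2$. For a function $f$ and a finite signed measure $\gamma$ on $\mathcal Y$, write $\gamma f=\int f\,d\gamma$, and let $f\gamma$ be the measure with density $f$ relative to $\gamma$. Set
$$
\operatorname{osc}f=\sup f-\inf f,\qquad \|f\|_s=\max_{|j|\le s}\|D^jf\|_\infty,\qquad \|\gamma\|_{-s}=\sup_{\|f\|_s\le1}|\gamma f|.
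$$
Constants hidden in $\lesssim$ depend only on $\mathcal Y$, $\varepsilon$, $s$ and the positivity constant $\eta$ below. The definitions and the Leibniz rule give
$$
\|\gamma\|_{-s}\le\|\gamma\|_{\rm TV},\qquad \|f\gamma\|_{-s}\lesssim\|f\|_s\|\gamma\|_{-s}. \tag{1}
$$
AL measure errors in the dual norm $\|\cdot\|_{\ell^\infty(\mathcal H_1)}$ of the Sobolev space $W^s(\mathcal Y)$. Since $\|f\|_{W^s}\lesssim\|f\|_s$, we have $\|\gamma\|_{-s}\lesssim\|\gamma\|_{\ell^\infty(\mathcal H_1)}$. We call $\gamma$ *balanced* if $\gamma(\mathcal Y)=0$, in which case $|\gamma f|\le\|\gamma\|_{\rm TV}\operatorname{osc}f$.

**Causal Setup.** The model $\mathcal P$ is a dominated family of laws of $Z=(X,A,Y)\in\mathcal X\times\{0,1\}\times\mathcal Y$, with $\mathcal X$ Polish. For each $P\in\mathcal P$ we fix everywhere-defined versions of the propensity $e_P(a\mid x)$ and of the conditional outcome law $P_{Y\mid a,x}$. Strong positivity means that $e_P\ge\eta>0$ throughout the model. The counterfactual distributions are identified as $P_a=\int P_{Y\mid a,x}\,dP_X(x)$, and the null is $\mathscr H_0=\{P\in\mathcal P:P_1=P_0\}$.

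**Sinkhorn Divergence.** Let $c(y,y')=\|y-y'\|^2/2$. For probability measures $\alpha,\beta$ on $\mathcal Y$, the entropic optimal transport (EOT) cost has the dual form
$$
\mathrm{OT}_\varepsilon(\alpha,\beta)=\max_{f,g\in\mathcal C(\mathcal Y)}\ \alpha f+\beta g-\varepsilon(\alpha\otimes\beta)\big(e^{(f\oplus g-c)/\varepsilon}-1\big). \tag{2}
$$
From EOT theory we use only the following standard fact (Feydy et al., 2019; Lavenant et al., 2024, Sec. 2). There are continuous potentials $(\varphi_1,\varphi_0)$, unique up to $(\varphi_1+t,\varphi_0-t)$ with $t\in\mathbb R$, such that $\xi^{(\alpha,\beta)}=e^{(\varphi_1\oplus\varphi_0-c)/\varepsilon}$ satisfies the Schrödinger system
$$
\int\xi^{(\alpha,\beta)}(y,\cdot)\,d\beta=1=\int\xi^{(\alpha,\beta)}(\cdot,y)\,d\alpha\qquad\text{for every }y\in\mathcal Y, \tag{3}
$$
and these potentials attain the maximum in (2).

When $\alpha=\beta=\mu$, symmetry lets us take $\varphi_1=\varphi_0=:\varphi_\mu$, and we write $\xi_\mu=\xi^{(\mu,\mu)}$. The Sinkhorn divergence and the centered potentials are
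$$
S_\varepsilon(\alpha,\beta)=\mathrm{OT}_\varepsilon(\alpha,\beta)-\tfrac12\mathrm{OT}_\varepsilon(\alpha,\alpha)-\tfrac12\mathrm{OT}_\varepsilon(\beta,\beta),\qquad
\upsilon_1^{(\alpha,\beta)}=\varphi_1-\varphi_\alpha,\qquad \upsilon_0^{(\alpha,\beta)}=\varphi_0-\varphi_\beta .
$$

**Degenerate U-Statistics.** For i.i.d. $Z_1,\dots,Z_n\sim P$, let $P_n$ be the empirical measure and $\mathbb U_nh=\frac1{n(n-1)}\sum_{i\ne j}h(Z_i,Z_j)$. A symmetric $h\in L^2(P^{\otimes2})$ is *degenerate* if $\int h(\cdot,z)\,dP(z)=0$. Then $\mathbb U_nh$ has mean zero and variance $2\|h\|_{L^2}^2/\{n(n-1)\}$, and it is uncorrelated with $P_nf$ for every $f\in L^2(P)$. Like AL, we use the classical limit theorem (Serfling, 1980, Sec. 5.5.2)
$$
n\,\mathbb U_nh\xrightarrow{d}\sum_j\lambda_j(N_j^2-1). \tag{4}
$$
Here the $N_j$ are i.i.d. standard normal, and the $\lambda_j$ are the eigenvalues, with multiplicity, of the integral operator with kernel $h$ on $L^2(P)$. The degenerate part of a general symmetric kernel is $C_Ph(z,z')=h(z,z')-Ph(z,\cdot)-Ph(\cdot,z')+P^{\otimes2}h$.

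## 3. Sinkhorn Treatment Effect

The STE is $\mathscr S(P)=S_\varepsilon(P_1,P_0)$. Its behavior near the null is described by the operators
$$
H_\mu\gamma=\int\xi_\mu(\cdot,y)\,d\gamma(y),\qquad T_\mu f=H_\mu(f\mu),\qquad K_\mu=\varepsilon(I-T_\mu^2)^{-1}H_\mu .
$$
The Sinkhorn operator $K_\mu$ maps balanced measures to continuous functions modulo constants. Lem. A.1 shows that it is well defined, and that $\gamma K_\mu\gamma'=(\gamma\otimes\gamma')k_\mu$ for a bounded symmetric kernel $k_\mu$ and all balanced $\gamma,\gamma'$. Any such kernel may be used below.

**Proposition 3.1 (Uniform expansion of the centered potentials).** *Let $\alpha,\beta,\mu$ be any probability measures on $\mathcal Y$, and put $\tau=\|\alpha-\mu\|_{-s}+\|\beta-\mu\|_{-s}$. For $a\in\{0,1\}$, modulo additive constants,*
$$
\upsilon_a^{(\alpha,\beta)}=(2a-1)K_\mu(\alpha-\beta)+\rho_a,\qquad \|\rho_a\|_s\lesssim\tau^2 .
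$$

The proof is in Appx. A.2. Integrating along a segment gives an expansion of the divergence itself (Appx. A.3).

**Corollary 3.2 (Uniform expansion of the divergence).** *In the same setting,*
$$
\big|S_\varepsilon(\alpha,\beta)-\tfrac12(\alpha-\beta)K_\mu(\alpha-\beta)\big|\lesssim\tau^3 .
$$

To write the influence functions, we treat the augmented inverse probability weighting formula (Robins et al., 1994) as a signed measure. For $z=(x,a',y)$, let
$$
\Gamma_{P,a}(z)=\frac{\mathbf 1\{a'=a\}}{e_P(a\mid x)}\big(\delta_y-P_{Y\mid a,x}\big)+P_{Y\mid a,x}-P_a,\qquad \Gamma_P=\Gamma_{P,1}-\Gamma_{P,0}.
$$
Each $\Gamma_{P,a}(z)$ is balanced and has total variation at most $2+2/\eta$. Conditioning on $X$ gives the usual double robustness identity, valid for all $P,P'\in\mathcal P$:
$$
\begin{gathered}
\int\Gamma_{P,a}\,dP'=P'_a-P_a+B_a(P,P'),\\
B_a(P,P')=\int\Big(\frac{e_{P'}(a\mid x)}{e_P(a\mid x)}-1\Big)\big(P'_{Y\mid a,x}-P_{Y\mid a,x}\big)\,dP'_X(x).
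\end{gathered}\tag{5}
$$
The operator $I-(I-(I-P_X)P_{A\mid X})P_{Y\mid A,X}$ used by AL sends the function $z\mapsto\mathbf 1\{a'=a\}f(y)/e_P(a\mid x)$ to $z\mapsto\Gamma_{P,a}(z)f$. Their two influence functions, with the second extended to every $P$ as in their estimator, are therefore
$$
\dot{\mathscr S}_P(z)=\sum_a\Gamma_{P,a}(z)\,\upsilon_a^{(P_1,P_0)},\qquad
\ddot{\mathscr S}_P(z,z')=\Gamma_P(z)\,K_{P_1}\,\Gamma_P(z'). \tag{6}
$$
The kernel $\ddot{\mathscr S}_P$ is bounded and symmetric. Taking $P'=P$ in (5) shows that it is $P$-degenerate and that $P\dot{\mathscr S}_P=0$.

**Theorem 3.3 (Second-order differentiability under the null; AL, Thm. 3.2).** *Let $P\in\mathscr H_0$, and let $(P^t)\subset\mathcal P$ be a submodel through $P$ that is differentiable in quadratic mean with score $\sigma$. Then*
$$
\mathscr S(P^t)=\frac{t^2}2\iint\ddot{\mathscr S}_P(z,z')\,\sigma(z)\sigma(z')\,dP(z)\,dP(z')+o(t^2).
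$$
*Thus $\ddot{\mathscr S}_P$ is the second-order efficient influence function of $\mathscr S$ at $P$.*

The proof is in Appx. B. Neither this theorem nor Cor. 3.2 is needed for the null distribution.

## 4. One-Step Estimation of STE

### 4.1 One-Step Estimator

Let $Z_1,\dots,Z_n$ be i.i.d. from $P^*\in\mathcal P$, and let $\widehat P\in\mathcal P$ be an initial estimator computed from independent data. The second-order one-step estimator and its von Mises remainder are
$$
\overline{\mathscr S}=\mathscr S(\widehat P)+P_n\dot{\mathscr S}_{\widehat P}+\tfrac12\mathbb U_n\ddot{\mathscr S}_{\widehat P},\qquad
\mathscr R_n=\mathscr S(\widehat P)+P^*\dot{\mathscr S}_{\widehat P}+\tfrac12(P^*)^{\otimes2}\ddot{\mathscr S}_{\widehat P}-\mathscr S(P^*).
$$
AL integrate against $P^*-\widehat P$ in $\mathscr R_n$. This gives the same quantity, because both influence functions are $\widehat P$-centered in each argument. We abbreviate
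$$
\widehat\Delta=\widehat P_1-\widehat P_0,\qquad \widehat K=K_{\widehat P_1},\qquad B_a=B_a(\widehat P,P^*),\qquad B=B_1-B_0 .
$$

### 4.2 Inference Under Null

**Theorem 4.1 (Null distribution; AL, Thm. 4.1).** *Let $P^*\in\mathscr H_0$, and assume that*

- **(C0)** $\|\widehat P_1-\widehat P_0\|_{-s}=o_p(n^{-1/4})$;
- **(C1)** $\sup_{y\in\mathcal Y}|B_a\,k_{\widehat P_1}(\cdot,y)|=o_p(n^{-1/2})$ *for* $a\in\{0,1\}$;
- **(C2)** $\|C_{P^*}\ddot{\mathscr S}_{\widehat P}-C_{P^*}\ddot{\mathscr S}_{P^*}\|_{L^2(P^*\otimes P^*)}=o_p(1)$;
- **(C3)** $\mathscr R_n=o_p(n^{-1})$.

*Then, with $\lambda_j$ the eigenvalues of the integral operator with kernel $\ddot{\mathscr S}_{P^*}$ on $L^2(P^*)$,*
$$
n\overline{\mathscr S}=\frac n2\,\mathbb U_n\ddot{\mathscr S}_{P^*}+o_p(1)\ \xrightarrow{d}\ \sum_j\frac{\lambda_j}2(N_j^2-1). \tag{7}
$$

The proof is in Appx. C.1. Conditions (C1)–(C3) are the three numbered conditions of AL. Two points need comment.

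First, AL assume that $\|\widehat P_a-P_a^*\|_{\ell^\infty(\mathcal H_1)}=O_p(n^{-r})$ for some $r>1/4$. They state this just after their theorem and use it in their drift lemma. Under the null it implies (C0), which constrains only the difference between the two estimates. Some such assumption is necessary: the expansion in (7) can fail if $o_p$ is replaced by $O_p$ in (C0).

Second, AL print the factor $e_{\widehat P}/e_{P^*}-1$ in their first condition, while their proof applies that condition with $e_{P^*}/e_{\widehat P}-1$, as in (C1). By strong positivity, the two forms are equivalent if absolute values are taken inside the integral over $X$. Without absolute values, the printed form does not suffice. Appx. C.3 gives both counterexamples.

Although (C3) is a hypothesis of the theorem, Prop. 3.1 also makes it easy to check. The next result, proved in Appx. C.2, needs no continuity assumption on the Hessian of $S_\varepsilon$ (compare AL, Lem. E.8).

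**Proposition 4.2 (Remainder bound).** *If $P^*\in\mathscr H_0$, then*
$$
|\mathscr R_n|\lesssim\|B\|_{-s}^2+\|\widehat\Delta\|_{-s}^2\sum_a\big(\|\widehat P_a-P_a^*\|_{-s}+\|B_a\|_{-s}\big).
$$
*In particular, (C0) and (C3) hold if $\|\widehat P_a-P^*_a\|_{-s}=o_p(n^{-1/3})$ and $\|B_a\|_{-s}=o_p(n^{-1/2})$ for both $a$.*

## 5. Conclusion

The null distribution of the debiased STE follows from one uniform expansion of the entropic potentials and one second-moment calculation. The expansion uses two properties of the self-transport kernel: it is bounded below, which gives contraction, and it is smooth, which turns weak bounds on measures into strong bounds on functions. Our constants grow exponentially in $\operatorname{diam}(\mathcal Y)^2/\varepsilon$, so unbounded outcomes and vanishing regularization would require further arguments.

# Appendix

Replacing $(c,\varepsilon)$ by $(c/\varepsilon,1)$ divides the potentials, $S_\varepsilon$ and $K_\mu$ by $\varepsilon$, and leaves $\xi^{(\alpha,\beta)}$ unchanged. We therefore take $\varepsilon=1$ in the proofs and write $L=\max c$.

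## A. Uniform Expansions in EOT

### A.1 Sinkhorn operator

We use Doeblin's inequality: if $\nu$ and $(\pi_y)_{y\in\mathcal Y}$ are probability measures with $\pi_y\ge\kappa\nu$ for all $y$, then
$$
\operatorname{osc}(y\mapsto\pi_yf)\le(1-\kappa)\operatorname{osc}f. \tag{8}
$$
It holds because each $\pi_y-\kappa\nu$ is a nonnegative measure of mass $1-\kappa$.

**Lemma A.1 (Basic bounds).** *For all probability measures $\alpha,\beta,\mu$ on $\mathcal Y$:*

1. *$\operatorname{osc}\varphi_a\le L$ and $e^{-3L}\le\xi^{(\alpha,\beta)}\le e^{3L}$.*
2. *$\|H_\mu\gamma\|_s\lesssim\|\gamma\|_{-s}$, and hence $\|T_\mu f\|_s\lesssim\|f\|_\infty$.*
3. *$I-T_\mu^2$ is invertible on $\mathcal C(\mathcal Y)/\mathbb R$, and $(I-T_\mu^2)^{-1}f$ has a representative whose $\|\cdot\|_s$ norm is $\lesssim\|f\|_s$. Moreover, $K_\mu$ has a bounded symmetric kernel.*

*Proof.* (1) By (3), $e^{-\varphi_1(y)}=\int e^{\varphi_0-c(y,\cdot)}d\beta$, which lies between $e^{-L}\int e^{\varphi_0}d\beta$ and $\int e^{\varphi_0}d\beta$. So $\operatorname{osc}\varphi_1\le L$, and likewise for $\varphi_0$. Thus $\log\xi^{(\alpha,\beta)}$ has oscillation at most $3L$, while $\xi^{(\alpha,\beta)}$ integrates to one.

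(2) Since $\xi_\mu(y,y)=e^{2\varphi_\mu(y)}$, we have $|\varphi_\mu|\le3L/2$. Differentiating $e^{-\varphi_\mu(y)}=\int e^{\varphi_\mu-c(y,\cdot)}d\mu$ under the integral bounds each derivative of $e^{-\varphi_\mu}$ uniformly in $\mu$. The same then holds for $e^{\varphi_\mu}$ and for $\xi_\mu$. Now use $D^jH_\mu\gamma(y)=\int D_y^j\xi_\mu(y,\cdot)\,d\gamma$.

(3) Choose the representative with $\mu f=0$. By (3), $\mu(T_\mu^jf)=0$ for all $j$. Hence (8) gives
$$
\|T_\mu^jf\|_\infty\le\operatorname{osc}T_\mu^jf\le(1-e^{-3L})^j\operatorname{osc}f .
$$
By part 2, $\|T_\mu^{j+1}f\|_s$ obeys the same bound up to a constant. The Neumann series $\sum_{j\ge0}T_\mu^{2j}f$ therefore provides the inverse and the norm bound. For the kernel, take $k_\mu(\cdot,y)=\sum_{j\ge0}T_\mu^{2j}(\xi_\mu(\cdot,y)-1)$. This series converges uniformly. Each term is symmetric, being an iterate of the symmetric kernel $\xi_\mu$, minus one. ∎

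### A.2 Expansion of the centered potentials

*Proof of Prop. 3.1.* Write $H=H_\mu$ and $T=T_\mu$, and note that $H\mu=1$. Let $(\varphi_1,\varphi_0)$ be the potentials of $(\alpha,\beta)$. Put $u=\varphi_1-\varphi_\mu$ and $v=\varphi_0-\varphi_\mu$, choosing the free constant so that $v$ vanishes at some point. Both functions have oscillation at most $2L$, and (3) becomes
$$
e^{-u}=H(e^v\beta),\qquad e^{-v}=H(e^u\alpha). \tag{9}
$$
Note also that $\tau\le4$.

**Step 1: Bound $u$ and $v$.** Let $\pi_{t,y}$ be the probability measure proportional to $\xi_\mu(y,\cdot)e^{tv}\beta$. The derivative of $t\mapsto\log H(e^{tv}\beta)(y)$ is $\pi_{t,y}v$, so
$$
-u(y)=\log H\beta(y)+\int_0^1\pi_{t,y}v\,dt. \tag{10}
$$
Since $H\beta=1+H(\beta-\mu)$ and $H\beta\ge e^{-3L}$, Lem. A.1 gives $|\log H\beta|\lesssim\tau$. It also gives $\pi_{t,y}\ge\kappa\beta$ for $t\in[0,1]$, with $\kappa=e^{-8L}$. Apply (8) to (10), and argue in the same way for the second equation in (9):
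$$
\operatorname{osc}u\le(1-\kappa)\operatorname{osc}v+C\tau,\qquad \operatorname{osc}v\le(1-\kappa)\operatorname{osc}u+C\tau .
$$
Adding these yields $\|v\|_\infty\le\operatorname{osc}v\lesssim\tau$. Then (10) yields $\|u\|_\infty\lesssim\tau$.

**Step 2: Linearize.** Put $U=1-e^{-u}$ and $V=1-e^{-v}$. By (9),
$$
U=H(\mu-\beta)-H\big((e^v-1)\beta\big).
$$
Step 1 and Lem. A.1(2) show that $\|U\|_s\lesssim\tau$, and symmetrically $\|V\|_s\lesssim\tau$. Substituting $e^v-1=V+V^2e^v$ gives the exact identity
$$
U+TV-H(\mu-\beta)=H\big(V(\mu-\beta)-V^2e^v\beta\big).
$$
By (1), the measure on the right has $\|\cdot\|_{-s}$ norm $\lesssim\tau^2$. So the right side is $O(\tau^2)$, where from now on $O(\cdot)$ refers to $\|\cdot\|_s$.

Next, $u-U=U^2\chi(U)$, where $\chi(x)=-\{x+\log(1-x)\}/x^2$ is smooth on $(-\infty,1)$. The function $U$ takes values in a fixed compact subset of this interval, and $\|U\|_s\lesssim\tau\le4$. The chain and Leibniz rules thus give $u-U=O(\tau^2)$, and likewise $v-V=O(\tau^2)$. Using symmetry for the second equation, we obtain
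$$
u+Tv=H(\mu-\beta)+O(\tau^2),\qquad v+Tu=H(\mu-\alpha)+O(\tau^2).
$$

**Step 3: Center.** Eliminating $v$,
$$
(I-T^2)(\varphi_1-\varphi_\mu)=H(\mu-\beta)-TH(\mu-\alpha)+O(\tau^2).
$$
Subtract the same relation for the pair $(\alpha,\alpha)$, for which $\tau$ at most doubles. This leaves
$$
(I-T^2)\,\upsilon_1^{(\alpha,\beta)}=H(\alpha-\beta)+O(\tau^2).
$$
Lem. A.1(3) proves the claim for $a=1$. The case $a=0$ follows because $\upsilon_0^{(\alpha,\beta)}=\upsilon_1^{(\beta,\alpha)}$ modulo constants. ∎

### A.3 Expansion of the divergence

*Proof of Cor. 3.2.* We first recall why the potentials are the gradient of the EOT cost (Feydy et al., 2019). Let $(\alpha_t,\beta_t)_{t\in[0,1]}$ be a segment of pairs of probability measures with velocity $(\dot\alpha,\dot\beta)$. Let $F(t)=\mathrm{OT}_1(\alpha_t,\beta_t)$ and $\ell(t)=\dot\alpha\varphi_1+\dot\beta\varphi_0$, with the potentials taken at time $t$. Inserting these potentials in (2) at time $t+h$, and using (3), gives
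$$
F(t+h)\ge F(t)+h\,\ell(t)-h^2(\dot\alpha\otimes\dot\beta)\,\xi^{(\alpha_t,\beta_t)} .
$$
This holds for $h$ of either sign, and both coefficients are bounded by Lem. A.1(1). So $F$ is Lipschitz, and $F'=\ell$ at every interior point where $F$ is differentiable.

Apply this to $(\alpha,\beta_t)$ and $(\beta_t,\beta_t)$, with $\beta_t=\alpha+t(\beta-\alpha)$:
$$
S_1(\alpha,\beta)=\int_0^1(\beta-\alpha)\,\upsilon_0^{(\alpha,\beta_t)}\,dt .
$$
By Prop. 3.1, $\upsilon_0^{(\alpha,\beta_t)}=tK_\mu(\beta-\alpha)+O(\tau^2)$ modulo constants. Since $\|\beta-\alpha\|_{-s}\le\tau$, the claim follows. ∎

## B. Pathwise Differentiability of STE

*Proof of Thm. 3.3.* We differentiate $P^t_a$ in total variation. A Hilbert-valued version of this step appears in Luedtke and Chung (2024).

Let $d_H$ denote Hellinger distance. Quadratic mean differentiability gives $d_H(P^t,P)=O(t)$ and, by Cauchy–Schwarz, $\|P^t-P-t\sigma P\|_{\rm TV}=o(t)$. By strong positivity, each of the two factors in the integrand of $B_a(P,P^t)$ has size
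$$
\lesssim\|P^t_{A,Y\mid x}-P_{A,Y\mid x}\|_{\rm TV}\lesssim d_H(P^t_{A,Y\mid x},P_{A,Y\mid x}).
$$
Let $Q^t$ have the $X$-marginal of $P^t$ and the conditional laws of $P$. Then $d_H(P,Q^t)=d_H(P_X,P^t_X)\le d_H(P,P^t)$, and so
$$
\|B_a(P,P^t)\|_{\rm TV}\lesssim\int d_H^2(P^t_{A,Y\mid x},P_{A,Y\mid x})\,dP_X^t(x)=d_H^2(P^t,Q^t)\le4\,d_H^2(P^t,P)=O(t^2).
$$
Since $\Gamma_{P,a}$ is bounded in total variation and has $P$-mean zero, (5) now gives
$$
P_a^t-P_a=t\int\Gamma_{P,a}\,\sigma\,dP+o(t)\qquad\text{in total variation.}
$$
Apply Cor. 3.2 with $(\alpha,\beta)=(P_1^t,P_0^t)$ and $\mu=P_1=P_0$. With $\gamma=\int\Gamma_P\,\sigma\,dP$, it yields $\mathscr S(P^t)=\frac{t^2}2\gamma K_\mu\gamma+o(t^2)$. By (6) and Fubini's theorem, this is the claimed expansion. ∎

## C. One-Step Estimators of STE

### C.1 Limit theorem under the null

*Proof of Thm. 4.1.* Define
$$
G(z)=\dot{\mathscr S}_{\widehat P}(z)+\int\ddot{\mathscr S}_{\widehat P}(z,z')\,dP^*(z'),\qquad h_n=C_{P^*}\ddot{\mathscr S}_{\widehat P}-C_{P^*}\ddot{\mathscr S}_{P^*}.
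$$
Since $\mathscr S(P^*)=0$ and $\ddot{\mathscr S}_{P^*}$ is $P^*$-degenerate, expanding the definition of $C_{P^*}$ gives the Hoeffding decomposition
$$
W_n:=\overline{\mathscr S}-\tfrac12\mathbb U_n\ddot{\mathscr S}_{P^*}=\mathscr R_n+(P_n-P^*)G+\tfrac12\mathbb U_nh_n. \tag{11}
$$

**Step 1: Control $G$.** Under the null, (5) gives $\int\Gamma_{\widehat P}\,dP^*=B-\widehat\Delta$. Apply Prop. 3.1 with $\alpha=\mu=\widehat P_1$ and $\beta=\widehat P_0$, so that $\tau=\|\widehat\Delta\|_{-s}$. Substituting in (6),
$$
\begin{aligned}
G(z)&=\Gamma_{\widehat P}(z)\widehat K\widehat\Delta+\sum_a\Gamma_{\widehat P,a}(z)\rho_a+\Gamma_{\widehat P}(z)\widehat K(B-\widehat\Delta)\\
&=\sum_a\Gamma_{\widehat P,a}(z)\rho_a+\Gamma_{\widehat P}(z)\widehat KB .
\end{aligned}
$$
The measures $\Gamma_{\widehat P,a}(z)$ are bounded in total variation, so (C0) and (C1) give
$$
\|G\|_\infty\lesssim\|\widehat\Delta\|_{-s}^2+\sum_a\sup_y|B_a\,k_{\widehat P_1}(\cdot,y)|=o_p(n^{-1/2}).
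$$

**Step 2: Take second moments.** Given $\widehat P$, the first term on the right of (11) is constant, and the other two are centered and uncorrelated. By Step 1, (C2) and (C3),
$$
M_n:=\mathbb E\big[(nW_n)^2\mid\widehat P\,\big]=(n\mathscr R_n)^2+n\operatorname{Var}_{P^*}G+\frac{n}{2(n-1)}\|h_n\|_{L^2(P^*\otimes P^*)}^2=o_p(1).
$$
For every $t>0$, the conditional Markov inequality and bounded convergence give $\mathbb P(|nW_n|>t)\le\mathbb E\min\{1,M_n/t^2\}\to0$. This proves the expansion in (7). The limit follows from (4) and Slutsky's lemma. ∎

### C.2 Remainder term

*Proof of Prop. 4.2.* Let $E_a=\int\Gamma_{\widehat P,a}\,dP^*=P_a^*-\widehat P_a+B_a$, so that $E:=E_1-E_0=B-\widehat\Delta$. Applying Prop. 3.1 and Cor. 3.2 at $\mu=\widehat P_1$ gives
$$
\mathscr R_n=\tfrac12\widehat\Delta\widehat K\widehat\Delta+E\widehat K\widehat\Delta+\tfrac12E\widehat KE+\sum_aE_a\rho_a+O(\|\widehat\Delta\|_{-s}^3).
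$$
The first three terms sum to $\frac12B\widehat KB$, which is $O(\|B\|_{-s}^2)$ by Lem. A.1. To finish, use $|E_a\rho_a|\lesssim\|E_a\|_{-s}\|\widehat\Delta\|_{-s}^2$ and $\|\widehat\Delta\|_{-s}\le\sum_a\|\widehat P_a-P_a^*\|_{-s}$. ∎

### C.3 Two counterexamples

This subsection justifies the two comments after Thm. 4.1 and is not used elsewhere.

**Two-point outcomes.** Fix distinct $y_0,y_1\in\mathcal Y$; see Lavenant et al. (2024, Sec. 6.2) for a study of this setting. Put
$$
\gamma=\delta_{y_1}-\delta_{y_0},\qquad \nu_p=\delta_{y_0}+p\gamma,\qquad g(p)=\gamma K_{\nu_p}\gamma,\qquad F(p,q)=S_1(\nu_p,\nu_q).
$$
On the two points, (3) forces $\xi_{\nu_p}=1+\lambda(\mathbf 1_{y_1}-p)^{\otimes2}/\{p(1-p)\}$, where $\lambda$ is the nontrivial eigenvalue of $T_{\nu_p}$. Let $b=e^{2c(y_0,y_1)}-1>0$. The identity $\xi_{\nu_p}(y_0,y_0)\,\xi_{\nu_p}(y_1,y_1)=(1+b)\,\xi_{\nu_p}(y_0,y_1)^2$ reads $\lambda=bp(1-p)(1-\lambda)^2$. Therefore
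$$
g(p)=\frac{\lambda}{(1-\lambda^2)\,p(1-p)}=\frac b{\sqrt{1+4bp(1-p)}},\qquad\text{so } g(\tfrac14)\ne0\ \text{ and }\ g'(\tfrac14)\ne0 .
$$
The cost $\mathrm{OT}_1(\nu_p,\nu_q)$, and hence $F$, is smooth on $(0,1)^2$, because the optimal coupling is the nondegenerate interior minimizer of a smooth function of one variable. Put $m=(p+q)/2$ and $\tau=p-q$. Since $F$ is even in $\tau$, Cor. 3.2 shows that
$$
F=\tfrac12g(m)\tau^2+\tau^4\times(\text{a smooth function}). \tag{12}
$$
By Appx. A.3, $\partial_pF=\gamma\upsilon_1^{(\nu_p,\nu_q)}$ and $\partial_qF=\gamma\upsilon_0^{(\nu_p,\nu_q)}$.

**Construction.** Under $P^*$, let $X$, $A$ and $Y$ be independent, with $X$ uniform on $\{-1,1\}$, $A$ a fair coin, and $Y\sim\nu_{1/4}$. Let $\widehat P$ be deterministic, with the same law of $X$ and
$$
e_{\widehat P}(1\mid x)=\tfrac12(1+\theta x),\qquad \widehat P_{Y\mid1,x}=\nu_p,\qquad\widehat P_{Y\mid0,x}=\nu_q,\qquad q=\tfrac14+t,\quad p=q+\tau .
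$$
The factor $e_{\widehat P}/e_{P^*}-1$ has mean zero over $X$, so the expression in AL's printed condition vanishes. The factor $e_{P^*}/e_{\widehat P}-1$ has mean $w:=\theta^2/(1-\theta^2)$. By (5), (6) and (12), uniformly for small $t,\tau,w$,
$$
\begin{aligned}
\mathscr R_n&=F-(1+w)\{(t+\tau)\,\partial_pF+t\,\partial_qF\}+\tfrac12(1+w)^2g(p)\tau^2\\
&=\tfrac12\tau^2\big\{-(1+w)g'(m)\,t+O(w^2+\tau^2)\big\}.
\end{aligned}
$$
As $\tau,w\to0$, the intermediate value theorem provides $t=O(w^2+\tau^2)$ with $\mathscr R_n=0$. With this choice (C3) holds, and (C2) holds by continuity on the finite sample space.

The same formulas give $G(z)=\sum_ac_a\,\Gamma_{\widehat P,a}(z)(\{y_1\})$, where
$$
c_1=-\tfrac14g'(m)\tau^2-g(p)w\tau+O(\tau^3),\qquad c_0=\tfrac34g'(m)\tau^2+g(p)w\tau+O(\tau^3).
$$
The variables $\Gamma_{\widehat P,a}(Z)(\{y_1\})$ converge uniformly to $2\cdot\mathbf 1\{A=a\}(\mathbf 1\{Y=y_1\}-\frac14)$. These two limits are uncorrelated and have positive variance.

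Suppose that $\sqrt n\,(c_1,c_0)$ has a nonzero finite limit. Then $n(P_n-P^*)G$ has a nondegenerate normal limit, while the other two terms of (11) are $o_p(n^{-1})$. So $nW_n$ is not $o_p(1)$, and the expansion in (7) fails. This happens in both of the following cases.

1. Take $\tau=n^{-1/4}$ and $w=0$. Then (C1)–(C3) hold, and $\|\widehat P_a-P_a^*\|_{\rm TV}=O(n^{-1/4})$.
2. Take $\tau=n^{-1/3}$ and $w=n^{-1/6}$. Then (C2), (C3), the printed form of AL's first condition, and their rate assumption with $r=1/3$ all hold.
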